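# Model Order Selection for Randomly Oriented Sources in Noise of Arbitrary Linear Structure

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many sources $p$ an array of $m$ sensors can count when the noise scatter matrix is unknown but belongs to a given linear space $L$, such as the Toeplitz matrices. The data are complex, the signal subspace is uniformly distributed, and the source powers and correlations are arbitrary. For every $L$, the smallest workable value of $m-p$ is determined up to a universal constant by one integer $\omega(L)$. If $2(m-p)+1\le\omega(L)$, no rule can reliably separate $p$ from $p-1$ sources over all such models, even from the exact covariance matrix. If $m-p\ge K_0(\omega(L)+1)$, one weighted semidefinite program finds $p$ with probability exponentially close to one. No incoherence or genericity is required of $L$. Under an explicit signal to noise condition, the method also applies to the sample covariance matrix in Complex Elliptically Symmetric noise. For Toeplitz noise it counts $m-O(\sqrt m)$ sources, including when the steering vectors are Gaussian with any known nonsingular covariance.**

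## I. INTRODUCTION

The eigenvalues of a covariance matrix reveal the number of sources when the noise is white [1]. When the noise has an unknown correlation, some structure is needed to tell it from the signal. Terreaux, Ovarlez and Pascal [2] consider Complex Elliptically Symmetric (CES) noise with a Toeplitz scatter matrix. Building on [3], they average the diagonals of the Sample Covariance Matrix (SCM), whiten the data, and threshold the eigenvalues of a robust estimator (see also [4], [5]). The averaged matrix also contains the sources, and its consistency in [2] concerns source-free data. Covariance differencing [6] cancels Toeplitz noise exactly, but requires $2p<m$. Moreover, real sensors call for larger noise models, with unequal noise powers, corrupted bands or several channels. This raises a general question: given a noise structure, how many sources can be counted, and can this limit be approached efficiently?

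The answer is known for diagonal noise and real data. The decomposition into signal and noise is generically unique up to Ledermann's bound $m-p\approx\sqrt{2m}$ [7], [8], although the minimal order is NP-hard to compute in the worst case [9]. Saunderson *et al.* [10] related trace minimization to ellipsoid fitting, and gave coherence conditions for diagonal and block diagonal noise. For a uniformly distributed signal subspace and diagonal noise, trace minimization succeeds when $m-p$ exceeds a constant times $\sqrt m$ [11]–[13]. The sharp threshold $2\sqrt m$ was obtained in 2026 [14]–[16]. These probabilistic results use the fact that diagonal noise gives one independent rank-one constraint per sensor. This already fails for Toeplitz noise.

This article answers the question, up to a universal constant in $m-p$, for every linear structure $L$ and a uniformly distributed complex signal subspace. The relevant quantity is not the number of noise parameters. It is the largest size $\omega(L)$ of a compression under which $L$ fills all Hermitian matrices, that is, the size of the largest quantum clique in the sense of Weaver [17]. Theorem 1 shows that counting is impossible when $2(m-p)+1\le\omega(L)$. Theorem 2 shows that a semidefinite program succeeds when $m-p\ge K_0(\omega(L)+1)$. The constant $K_0$ is not optimized, so the sharp diagonal threshold is not recovered.

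The method has three steps. A subspace on which the noise model is too rich is removed, using a lemma of Flanders [18]. The remaining model is balanced by a weight matrix, in the spirit of Forster's transform and of operator scaling [19], [20]. A weighted trace is then optimized. The analysis rests on two facts: a uniform random subspace contains a Gaussian frame adapted to the weight, and balanced models satisfy a compression inequality with no logarithmic loss. Section II establishes these results. Section III treats finite CES samples and gives examples.

*Notation*: $A^H$ is the Hermitian transpose. The singular values $s_j(A)$ and eigenvalues $\lambda_j(A)$ are in decreasing order. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\|A\|_{(r)}=\sum_{j\le r}s_j(A)$. The negative part of a Hermitian $A$ is $A_-$. The orthogonal projector on $E$ is $\Pi_E$, and $L_E=\{\Pi_EA\Pi_E:A\in L\}$. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. The positive universal constants $K$ and $c$ may change from line to line.

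## II. THEORETICAL ASPECTS

### A. Model and Assumptions

As in [2], the observations are
$$y_i=M\,s_i+\sqrt{\tau_i}\,C_0^{1/2}x_i,\qquad i=1,\dots,N. \tag{1}$$
Here $M$ is the $m\times p$ mixing matrix, $S=[s_1,\dots,s_N]$ contains the source signals, and the $\tau_i>0$ are textures. The $x_i$ are independent and uniform on the unit sphere of $\mathbb C^m$, and independent of $(M,S,\tau)$. Given $(M,S,\tau)$, the SCM has mean
$$\Sigma=\Gamma+C,\qquad \Gamma=\frac1N MSS^HM^H,\qquad C=\frac{\sum_i\tau_i}{mN}\,C_0 .$$

**Assumption 1.** The matrix $C\succeq0$ belongs to a known real linear space $L$ of Hermitian matrices, which contains a positive definite matrix.

**Assumption 2.** The kernel $U$ of $\Gamma\succeq0$ is uniformly distributed among the subspaces of dimension $k=m-p$.

Assumption 2 holds when $M$ is standard Gaussian and $S$ has rank $p$. The guarantees below hold simultaneously for all $C$ and all $\Gamma$ with kernel $U$, so both may depend on $U$.

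**Definition.** The integer $\omega=\omega(L)$ is the largest $j$ such that, for some $Q\in\mathbb C^{m\times j}$, the map $A\mapsto Q^HAQ$ sends $L$ onto the $j\times j$ Hermitian matrices. We set $n=\omega+1$.

Three properties will be used.

1. For $j\le\omega$, this map is onto for almost every $Q$, since one of its minors is a nonzero polynomial. Thus $\omega$ can be computed from ranks at Gaussian matrices $Q$.
2. For invertible $B$, $\omega(B^HLB)=\omega(L)$.
3. Define $R_{P,Q}(A)=P^HAQ$ on $L+iL$, for $P,Q\in\mathbb C^{m\times j}$. Then $j\le\omega$ if and only if some $R_{P,Q}$ is onto $\mathbb C^{j\times j}$. Indeed, its minors are polynomials in $(\bar P,Q)$, and such a polynomial vanishes identically if it vanishes for $P=Q$.

**Theorem 1** (Limit on the number of sources). *Let $2k+1\le\omega(L)$. For almost every pair of subspaces $U,U'$ of dimensions $k$ and $k+1$, there are $\Gamma,\Gamma'\succeq0$ with kernels $U,U'$ and positive definite $C,C'\in L$ such that $\Gamma+C=\Gamma'+C'$.*

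*Consequently, let $\alpha_k$ be the probability over $U$ that a given function of $\Sigma$ returns the right order for all models with kernel $U$. Then $\alpha_k+\alpha_{k+1}\le1$.*

*Proof.* Let $U$ and $U'$ be spanned by the first $k$ and the last $k+1$ columns of a standard Gaussian matrix $Q$. Almost surely, some $A\in L$ satisfies $Q^HAQ=I_k\oplus(-I_{k+1})$. This matrix is invertible, so $Q$ can be completed into an invertible $B$ with $B^HAB=I_k\oplus(-I_{k+1})\oplus A_3$. For $\mu>\|A_3\|$, define $\Gamma$ by
$$B^H\Gamma B=0\oplus I_{k+1}\oplus\mu I .$$
Then $\Gamma'=\Gamma+A$ satisfies $B^H\Gamma'B=I_k\oplus0\oplus(\mu I+A_3)$. Both matrices are positive semidefinite with the required kernels. Take for $C$ a large multiple of a positive definite element of $L$, and set $C'=C-A$. No function of $\Sigma$ is right for both models, so the two events of success are almost surely disjoint. □

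With Gaussian sources and Gaussian noise, which is a CES noise, the law of the data depends only on the covariance. The obstruction then holds for any estimator and any $N$.

For a space $\mathcal L$ of Hermitian matrices with Frobenius-orthonormal basis $B_1,\dots,B_d$, put
$$Z=\sum_jg_jB_j,\qquad \ell(\mathcal L)=\mathbb E\|Z\|,$$
where the $g_j$ are independent real standard Gaussian variables. Besides Gaussian concentration and standard net arguments [21], the proofs use four published results.

**(T1)** *Hanson–Wright inequality* [21]. For fixed Hermitian $A,W$ and standard Gaussian $G$, with probability at least $1-2e^{-u}$,
$$|\operatorname{tr}(G^HAGW)-\operatorname{tr}A\operatorname{tr}W|\le K\big(\sqrt u\,\|A\|_F\|W\|_F+u\|A\|\|W\|\big).$$

**(T2)** *Majorizing measure theorem* [22]. A bounded set $\mathcal S\subset\mathcal L$ has partitions $\mathcal A_i$, $i\ge0$, with at most $2^{2^i}$ cells, such that for every $A\in\mathcal S$,
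$$\sum_i2^{i/2}\operatorname{diam}_F\mathcal A_i(A)\le K\,\mathbb E\sup_{B\in\mathcal S}\operatorname{tr}(ZB).$$
Here $\mathcal A_i(A)$ is the cell containing $A$.

**(T3)** *Dual Sudakov inequality* [23]. The Frobenius unit ball of $\mathcal L$ is covered by at most $\exp(K\ell(\mathcal L)^2/u^2)$ spectral balls of radius $u$.

**(T4)** *Intrinsic freeness* [24, (1.11)]. For Hermitian matrices $A_j$ of size $\nu$, with $v^2=\sup_{\|X\|_F\le1}\sum_j|\operatorname{tr}A_jX|^2$,
$$\mathbb E\Big\|\sum_j g_jA_j\Big\|\le K\Big(\Big\|\sum_jA_j^2\Big\|^{1/2}+v\log^{3/2}\nu\Big).$$

The last result implies
$$\ell(\mathcal L)\le K\Big(\Big\|\sum_jB_j^2\Big\|^{1/2}+\log^{3/2}(d+2)\Big). \tag{2}$$
Indeed, let $P$ project on the eigenvectors of $\sum_jB_j^2$ with eigenvalue above $d^{-2}$. This matrix has trace $d$, so $P$ has rank at most $d^3$. Also $\|B_j(I-P)\|\le1/d$, so $\mathbb E\|Z-PZP\|\le2$. Finally, (T4) applies to $PZP$ with $v\le1$.

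### B. Reduction and Weighting of the Noise Model

The two steps of this section use only $L$, and not the data. We need the following fact [18]. If two linear maps satisfy $\operatorname{rank}(R+tR')\le\operatorname{rank}R$ for all small real $t$, then
$$R'(\ker R)\subset\operatorname{im}R. \tag{3}$$

**Lemma 1** (Reduction). *There is a subspace $E_0$ with $\operatorname{codim}E_0<4n$ and $\dim L_{E_0}<n^2$. Conversely, $\omega\le\operatorname{codim}E+\sqrt{\dim L_E}$ for every subspace $E$.*

*Proof.* For $P,Q\in\mathbb C^{m\times n}$, the map $R_{P,Q}$ is never onto. Let $\mathcal O$ be the open set of pairs where its rank is maximal.

Take $(P,Q)\in\mathcal O$ and $A\in\ker R_{P,Q}$. Choose $Y\ne0$ such that $\operatorname{tr}(Y\,\cdot)$ vanishes on the image of $R_{P,Q}$. Applying (3) to $R_{P+tX,Q}$ gives $\operatorname{tr}(YX^HAQ)=0$ for all $X$. Thus $AQY=0$, and $AQ$ is not injective.

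Suppose that $\operatorname{rank}A\ge2n$. Then $A$ maps $\ker(P^HA)$ onto a space of dimension at least $n$. Hence some $X\in\mathbb C^{m\times n}$ satisfies $P^HAX=0$ with $AX$ injective. For small $t\neq0$, the pair $(P,Q+tX)$ is in $\mathcal O$, the matrix $A$ is in its kernel, and $A(Q+tX)$ is injective. This contradicts the previous paragraph.

Thus all elements of $\mathcal K=\ker R_{P,Q}$ have rank less than $2n$. Let $A_0\in\mathcal K$ have maximal rank, and set $E_0=\ker A_0\cap\ker A_0^H$. Its codimension is less than $4n$. By (3), every $A\in\mathcal K$ maps $\ker A_0$ into $\operatorname{im}A_0$, so $\Pi_{E_0}A\Pi_{E_0}=0$. Therefore $\dim L_{E_0}\le\operatorname{rank}R_{P,Q}<n^2$.

For the converse, take $Q$ attaining $\omega$. The intersection of its range with $E$ has dimension at least $\omega-\operatorname{codim}E$, and $L_E$ induces all Hermitian forms on it. □

Gaussian choices of $P$, $Q$ and $A_0\in\mathcal K$ are suitable with probability one. So $E_0$ is obtained by linear algebra.

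Let $F_1,\dots,F_d$ be an orthonormal basis of $L_{E_0}$, with $d<n^2$. Let $a(A)\in\mathbb R^d$ be the coordinates of $\Pi_{E_0}A\Pi_{E_0}$. Fix a precision parameter $\rho\in(0,1]$. For $\Theta\succeq0$ vanishing on $E_0^\perp$, define
$$\mathcal L_\Theta=\big\{\Theta^{1/2}A\Theta^{1/2}\oplus\sqrt\rho\operatorname{diag}a(A):A\in L\big\}.$$
This space has dimension $d$.

**Lemma 2** (Weighting). *In $O(n^2\log(1+1/\rho))$ iterations, each made of elementary operations and eigendecompositions of polynomial size, one can compute a matrix $\Theta$ vanishing on $E_0^\perp$ such that*
$$0\preceq\Theta\preceq I,\qquad\operatorname{rank}(I-\Theta)\le7n,\qquad\ell(\mathcal L_\Theta)^2\le Kn .$$

*Proof.* We work on $E_0$. For $\Lambda\succ0$, put $\tilde F_i=\Lambda^{1/2}F_i\Lambda^{1/2}$ and
$$H=\big(\operatorname{tr}\tilde F_i\tilde F_j\big)_{i,j}+\rho I_d,\qquad V=\sum_{i,j}(H^{-1})_{ij}\tilde F_i\tilde F_j,\qquad D=V+n(\Lambda-I).$$
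Then $V\succeq0$ and $\operatorname{tr}V\le d$. Consider the potential
$$f(\Lambda)=\tfrac12\log\det H+n(\operatorname{tr}\Lambda-\log\det\Lambda).$$

For a unit vector $v$, let $\Lambda_t=\Lambda^{1/2}e^{tvv^H}\Lambda^{1/2}$. The derivative of $f(\Lambda_t)$ at $t=0$ is $g=v^HDv$. Each quadratic form of $H(t)-\rho I$ is a nonnegative combination of $1$, $e^t$ and $e^{2t}$. Hence $H''\preceq4H$, and the second derivative of $f(\Lambda_t)$ is at most $2d+ne^t\,v^H\Lambda v$. Note also that $n\,v^H\Lambda v\le g+n$.

Start from $\Lambda=I$. While $\|D\|>n/10$, choose $v$ with $|g|>n/10$, and replace $\Lambda$ by $\Lambda_t$ with $t=-\operatorname{sign}(g)/(200n)$. The bounds above show that $f$ changes by at most
$$-|t||g|/2+2n^2t^2\le-1/5000 .$$
Since $f(I)-\inf f\le\frac d2\log(1+1/\rho)$, the iteration stops within the stated number of steps.

At the end, $\|D\|\le n/10$. It follows that
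$$V\preceq1.1\,nI,\qquad 0.9I-V/n\preceq\Lambda\preceq1.1I.$$
As $\operatorname{tr}V<n^2$, at most $2.5n$ eigenvalues of $\Lambda$ are below $1/2$. Set $\Theta=\min(2\Lambda,I)$ on $E_0$ and $\Theta=0$ on $E_0^\perp$. Then $\operatorname{rank}(I-\Theta)\le7n$.

The matrices $B_j=\sum_i(H^{-1/2})_{ji}(\tilde F_i\oplus\sqrt\rho\,e_ie_i^H)$ form an orthonormal basis of $\mathcal L_\Lambda$, and $\sum_jB_j^2\preceq V\oplus I$. By (2), $\ell(\mathcal L_\Lambda)^2\le Kn$.

Finally, $\mathcal L_\Theta$ is the image of $\mathcal L_\Lambda$ under the congruence by $(\Theta\Lambda^{-1})^{1/2}\oplus I$. This map multiplies Frobenius norms by at least $1/1.1$ and spectral norms by at most $2$. Comparing the covariances of the two Gaussian vectors gives $\ell(\mathcal L_\Theta)\le2.2\,\ell(\mathcal L_\Lambda)$. □

### C. Random Compressions of a Balanced Model

We now show that a matrix of a balanced space cannot be nonnegative on a random subspace unless its trace controls its norm. The first step is a lower bound on intermediate singular values.

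**Lemma 3** (Intermediate singular values). *There is a constant $K_1\ge1$ with the following property. Let $X\ne0$ be fixed with $\|X\|_F^2\ge K_1j\|X\|^2$, and let $G$ be standard Gaussian with at least $2j-1$ columns. Then*
$$\mathbb P\big(s_j(XG)<\|X\|_F/4\big)\le\exp\big(-cj\|X\|_F^2/\|X\|^2\big).$$

*Proof.* Keep $2j-1$ columns. By (T1) and a net of the unit sphere, $\mathbb E\,s_{2j-1}(XG)\ge\|X\|_F/2$ if $K_1$ is large. Let
$$\varphi(G)=\Big(\sum_{i=j}^{2j-1}s_i(XG)^2\Big)^{1/2}.$$
This is the minimum of $\|XGP\|_F$ over projectors $P$ of rank $j$, so it is $\|X\|$-Lipschitz. Its mean is at least $\sqrt j\|X\|_F/2$, and $\varphi(G)\le\sqrt j\,s_j(XG)$. Gaussian concentration concludes. □

Apply the lemma to $I_h$, and restrict an arbitrary fixed matrix $X$ to its first $2j-1$ singular directions. If $G$ has $h\ge K_1j$ columns, we obtain
$$s_j(G^HX)\ge\tfrac14\sqrt h\;s_{2j-1}(X)\quad\text{with probability at least }1-e^{-chj}. \tag{4}$$

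**Proposition 1** (Compression inequality). *There is a universal $\varepsilon>0$ with the following property. Let $\mathcal L$ have dimension $d$, and let $q$ be even with $d\le\varepsilon q^2$ and $\ell(\mathcal L)^2\le\varepsilon q$. Let $G$ be standard Gaussian with $q$ columns. With probability at least $1-Ke^{-cq}$, every $A\in\mathcal L$ satisfies*
$$\|A\|_F\le K\Big(\tfrac1q\big\|(G^HAG)_-\big\|_1+\max(\operatorname{tr}A,0)\Big). \tag{5}$$

*Proof.* We may assume that $q$ is large. Put $\Phi(A)=(G^HAG-(\operatorname{tr}A)I)/q$. Since $\|(\cdot)_-\|_1$ is subadditive, it suffices to show that $\|\Phi(A)_-\|_1\ge c\|A\|_F$.

Set $j_i=3\cdot2^i-2$ and $J_i=4j_i-3$. Let $i_*$ be the largest index with $K_1J_{i_*}\le q/2$, and write $J=J_{i_*}$. Both $J$ and $2^{i_*}$ are of order $q$. Define
$$b(A)=\Big(\sum_{j>J}s_j(A)^2\Big)^{1/2},\qquad\mathcal S=\big\{A\in\mathcal L:\|A\|_{(J)}+\sqrt J\,b(A)=1\big\}.$$
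Elements of $\mathcal S$ have $\|A\|_F\le1$. By homogeneity, it suffices to prove that $\|\Phi(A)_-\|_1\ge c$ on $\mathcal S$. Separating large eigenvalues from a flat remainder is also the starting point of [14]. Here all intermediate scales are treated together.

*Step 1: a fixed matrix.* Let $B$ be fixed and Hermitian. We claim that, for each $i\le i_*$, with probability at least $1-3e^{-cq2^i}$,
$$s_{j_i}(\Phi(B))\ge c\,s_{J_i}(B)+c\,\mathbb 1_{i=i_*}\,b(B)/\sqrt q. \tag{6}$$
Split $G=[G_1,G_2]$ into halves. Then $G_1^HBG_2/q$ is a submatrix of $\Phi(B)$. Applying (4) to $G_1$ given $G_2$, and then to $G_2$, gives the first term of (6).

If $b(B)^2\le K_1Js_J(B)^2$, the second term is dominated by the first. Otherwise, apply Lemma 3 with $j=2j_{i_*}-1$ to the part of $B$ beyond its $J$ largest singular values. It gives $s_j(BG_2)\ge b(B)/4$, except with probability $e^{-cq^2}$. Applying (4) to $G_1$ proves the claim.

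*Step 2: approximations of $\mathcal S$.* We have
$$\mathbb E\sup_{A\in\mathcal S}\operatorname{tr}(ZA)\le\ell(\mathcal L)+\sqrt{d/J}\le K\sqrt{\varepsilon q}.$$
Fix a small universal $\delta>0$. Use the partitions of (T2) from an index $i_0$ with $\delta q/20<2^{i_0}\le\delta q/10$. If $D_i(A)$ is the Frobenius diameter of $\mathcal A_{i_0+i}(A)$, then
$$\sum_{i\ge0}2^{i/2}D_i(A)\le K\sqrt{\varepsilon/\delta}.$$
By (T3), each cell of $\mathcal A_{i_0+i}$ splits into at most $\exp(\delta q2^i/10)$ pieces of spectral diameter at most $K2^{-i/2}D_i(A)\sqrt{\varepsilon/\delta}$.

Choose one point in each piece, and let $\pi_iA$ be the point of the piece containing $A$. The pair $(\pi_iA,\pi_{i-1}A)$ takes at most $\exp(\delta q2^i)$ values, and $\pi_0A$ takes at most $\exp(\delta q)$ values. For $\varepsilon\le\delta$, the errors
$$e_i=2^{i/2}\|A-\pi_iA\|_F+2^i\|A-\pi_iA\|$$
satisfy
$$\sum_{i\ge0}e_i\le K\sqrt{\varepsilon/\delta}. \tag{7}$$
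For $\delta$ small, a union bound shows that (6) holds for all $B=\pi_iA$, with $A\in\mathcal S$ and $i\le i_*$, except with probability $Ke^{-cq}$.

*Step 3: the increments.* Let $\Delta_i=\pi_iA-\pi_{i-1}A$. The Hermitian $q\times q$ contractions of rank at most $r$ have a spectral $1/4$-net of size $e^{Kqr}$. For Hermitian $Y$, the norm $\|Y\|_{(r)}$ is at most twice the maximum of $\operatorname{tr}(YW)$ over this net.

Apply (T1) with $u=Kq2^i$ to all values of $\Delta_i$, taking $W=I$ or $W$ in the net for $r=2^i$. In both cases $\|W\|_F\le\sqrt q$. Except with probability $Ke^{-cq}$, for all $A\in\mathcal S$ and $i\ge1$,
$$\|\Phi(\Delta_i)\|_{(2^i)}+|\operatorname{tr}\Phi(\Delta_i)|\le K(e_i+e_{i-1}). \tag{8}$$
Likewise, (T1) with $u=2\delta q$ gives $|\operatorname{tr}\Phi(\pi_0A)|\le K\sqrt\delta$ for all $A$, except with probability $2e^{-\delta q}$. Therefore
$$|\operatorname{tr}\Phi(A)|\le K\sqrt\delta+K\sqrt{\varepsilon/\delta}. \tag{9}$$

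*Step 4: the nuclear norm.* Fix $A\in\mathcal S$. We build Hermitian matrices $W_0,\dots,W_{i_*}$ with orthogonal ranges, where $W_i$ has rank $2^i$ and nonzero eigenvalues $\pm1$.

At stage $i$, compress $\Phi(\pi_iA)$ to the orthogonal complement of the earlier ranges, whose total dimension is $2^i-1$. This changes the matrix by rank at most $2(2^i-1)$. The compression therefore has $2^i$ singular values at least equal to $s_{j_i}(\Phi(\pi_iA))$. Let $W_i$ carry the signs of the corresponding eigenvalues.

The sum $W=\sum_iW_i$ is a contraction. Write $A=\pi_iA+\sum_{l>i}\Delta_l$ in the term that contains $W_i$. Each $\Delta_l$ is then paired with a contraction of rank less than $2^l$. Hence
$$\|\Phi(A)\|_1\ge\operatorname{tr}(W\Phi(A))\ge\sum_{i\le i_*}2^is_{j_i}(\Phi(\pi_iA))-\sum_{l\ge1}\|\Phi(\Delta_l)\|_{(2^l)} .$$
Insert (6) and (8). Replacing $\pi_iA$ by $A$ in (6) costs at most $K\sum_ie_i$, because singular values are $1$-Lipschitz for the spectral norm and $b$ is $1$-Lipschitz for the Frobenius norm. Since $J_0=1$ and $J_{i+1}-J_i=12\cdot2^i$, we have $\sum_{i\le i_*}2^is_{J_i}(A)\ge\|A\|_{(J)}/12$. With (7), this gives
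$$\|\Phi(A)\|_1\ge c\big(\|A\|_{(J)}+\sqrt J\,b(A)\big)-K\sqrt{\varepsilon/\delta}=c-K\sqrt{\varepsilon/\delta}. \tag{10}$$

The constants in (9) and (10) do not depend on $\delta$ or $\varepsilon$. Since $2\|\Phi(A)_-\|_1=\|\Phi(A)\|_1-\operatorname{tr}\Phi(A)$, choosing first $\delta$ and then $\varepsilon$ small concludes the proof. □

### D. Signal Subspace Rank Estimation

After weighting, the subspace $U$ is no longer uniformly distributed. The next lemma shows that this costs only a constant factor in its dimension, however small the weights are.

**Lemma 4** (Gaussian frame adapted to the weight). *Let $0\preceq\Theta\preceq I$ be fixed with $\operatorname{rank}(I-\Theta)\le ck$, for a small enough $c$, and let $q\le k/4$. A uniform $k$-dimensional subspace $U$ can be coupled with a standard Gaussian $m\times q$ matrix $G'$ so that the range of $\Theta^{1/2}G'$ lies in $U$ with probability at least $1-Ke^{-ck}$.*

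*Proof.* Let $r=\operatorname{rank}(I-\Theta)$, and choose coordinates in which $\Theta=\Theta_1\oplus I_{m-r}$. Let $U$ be the range of a standard Gaussian $m\times k$ matrix $G$, with row blocks $G_1$ and $G_2$ of heights $r$ and $m-r$. Draw an independent standard Gaussian $r\times q$ matrix $H$. Except with probability $Ke^{-ck}$,
$$\|H\|\le0.9\sqrt k\le s_r(G_1).$$

On this event, $B_0=G_1^H(G_1G_1^H)^{-1}\Theta_1^{1/2}H$ is a contraction. Let $B_1$ be a $k\times q$ isometry into $\ker G_1$, and set
$$B=B_0+B_1(I-B_0^HB_0)^{1/2}.$$
Then $B^HB=I$ and $G_1B=\Theta_1^{1/2}H$. Outside the event, let $B$ be a fixed isometry.

The isometry $B$ depends only on $(G_1,H)$. Hence $G_2B$ is standard Gaussian and independent of $H$. The matrix $G'$ with row blocks $H$ and $G_2B$ is thus standard Gaussian, and $\Theta^{1/2}G'=GB$ on the event. □

We can now define the estimator. Let $\Theta$ be given by Lemma 2, and let $\Pi$ be the projector on $\ker(I-\Theta)$. Given an estimate $\hat\Sigma$ of $\Sigma$ and a threshold $t>0$, solve the semidefinite program
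$$\text{maximize }\operatorname{tr}(\Theta T)\quad\text{subject to}\quad T\in L,\quad0\preceq T\preceq\hat\Sigma. \tag{11}$$
Let $\hat T$ be any feasible point whose value is within $t/K_0$ of the maximum. The estimated order is
$$\hat p=\#\big\{j:\lambda_j\big(\Pi(\hat\Sigma-\hat T)\Pi\big)>t\big\}.$$
The procedure does not use $p$. The cost of the weight, counted in exact arithmetic, is polynomial in $m$ and $\log(1/\rho)$.

**Theorem 2** (Order selection for any linear structure). *There is a universal constant $K_0$ with the following property. Let Assumptions 1 and 2 hold, fix $\rho\in(0,1]$, and suppose that*
$$k=m-p\ge K_0\,(\omega(L)+1).$$
*With probability at least $1-K_0e^{-k/K_0}$ over $U$, the following holds for all $C$, all $\Gamma$ with kernel $U$, and all $\hat\Sigma$ such that $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ with $0\le\eta\le1/2$. If*
$$K_0\big(\eta\operatorname{tr}C+n^2\sqrt\rho\operatorname{tr}\Sigma\big)\le t\le\frac{k}{K_0m}\lambda_p(\Gamma), \tag{12}$$
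*then $\hat p=p$ and $\|\Pi(\hat T-C)\Pi\|_F\le t$. The upper bound in (12) is dropped when $p=0$.*

*The same holds for $\rho=0$, with a weight obtained as a limit of those of Lemma 2. With this weight and $\hat\Sigma=\Sigma$, every maximizer of (11) satisfies $\operatorname{rank}\Pi(\Sigma-\hat T)\Pi=p$, with no condition on the source powers.*

*Proof.* Take $q=2\lfloor k/8\rfloor$. For $K_0$ large, Lemma 4 applies to $\Theta$, and Proposition 1 applies to $\mathcal L_\Theta$. Append to $G'$ an independent standard Gaussian $d\times q$ matrix $G''$. Except with probability $e^{-cq}$, we have $\|G''\|_F^2\le2dq$.

Let $A\in L$ be nonnegative on $U$. The compression of the corresponding element of $\mathcal L_\Theta$ is
$$G'^H\Theta^{1/2}A\Theta^{1/2}G'+\sqrt\rho\;G''^H\operatorname{diag}(a(A))\,G'' .$$
The first term is positive semidefinite by Lemma 4. The second has nuclear norm at most $2dq\sqrt\rho\|A\|_F$. The trace of the element itself differs from $\operatorname{tr}\Theta A$ by at most $\sqrt{d\rho}\|A\|_F$. Thus (5) shows that, except with probability $Ke^{-ck}$, every $A\in L$ that is nonnegative on $U$ satisfies
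$$\|\Theta^{1/2}A\Theta^{1/2}\|_F\le K\big(\max(\operatorname{tr}\Theta A,0)+n^2\sqrt\rho\,\|A\|_F\big). \tag{13}$$

For $\rho=0$, take a sequence $\rho_j\to0$ along which the weights converge. The limit still satisfies $0\preceq\Theta\preceq I$ and $\operatorname{rank}(I-\Theta)\le7n$. With probability at least $1-Ke^{-ck}$, (13) holds for infinitely many $j$, and hence in the limit.

Next we bound the loss of signal under $\Pi$. Let the columns of $F$ be an orthonormal basis of $\ker\Pi$, and write $U$ as the range of a standard Gaussian $G$. As $F$ has at most $7n$ columns, except with probability $Ke^{-ck}$,
$$\lambda_{\min}(F^H\Pi_UF)\ge s_{\min}(F^HG)^2/\|G\|^2\ge ck/m .$$
This means that $\|\Pi x\|^2\ge(ck/m)\|x\|^2$ for all $x\in U^\perp$. Consequently,
$$\lambda_p(\Pi\Gamma\Pi)\ge(ck/m)\,\lambda_p(\Gamma). \tag{14}$$

The rest is deterministic. Put $A=(1+\eta)C-\hat T\in L$. Since
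$$A+(1+\eta)\Gamma=(1+\eta)\Sigma-\hat T\succeq0,$$
the matrix $A$ is nonnegative on $U$. The matrix $(1-\eta)C$ is feasible in (11), so $\operatorname{tr}\Theta A\le2\eta\operatorname{tr}C+t/K_0$. Also $\|A\|_F\le3\operatorname{tr}\Sigma$. Since $\Pi\Theta^{1/2}=\Pi$, inequalities (12) and (13) give
$$\|\Pi A\Pi\|_F\le Kt/K_0\le t/2$$
for $K_0$ large. This proves the bound on $\hat T-C=\eta C-A$.

Finally,
$$(1-\eta)\Gamma+A-2\eta C\preceq\hat\Sigma-\hat T\preceq(1+\eta)\Gamma+A .$$
Compress by $\Pi$ and use Weyl's inequalities. The eigenvalue of index $p+1$ is at most $t/2$. By (12) and (14), the eigenvalue of index $p$ is at least $cK_0t/2-t$, which exceeds $t$. Hence $\hat p=p$. When $\eta=\rho=0$, this holds for all small $t$, which gives the rank statement. □

## III. RESULTS FOR CES NOISE AND EXAMPLES

### A. Estimation of the Number of Sources from Finite Samples

**Corollary 1** (CES noise with arbitrary textures). *In model (1), let $\hat\Sigma=\frac1N\sum_iy_iy_i^H$, and suppose that*
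$$\eta:=K\Big(\frac{m\max_i\tau_i}{\sum_i\tau_i}\Big)^{1/2}\le\frac12 .$$
*Under the assumptions of Theorem 2 and condition (12), $\hat p=p$ with probability at least $1-Ke^{-ck}$.*

*Proof.* Condition on $(M,S,\tau)$, and put $\eta_0^2=m\max_i\tau_i/\sum_i\tau_i$. The vectors $z_i=\sqrt m\,x_i$ are isotropic and sub-Gaussian with a universal constant. Bernstein's inequality and a net of the sphere give, except with probability $2e^{-m}$,
$$\Big\|\sum_i\tau_i(z_iz_i^H-I)\Big\|\le K\Big(\sqrt{m\textstyle\sum_i\tau_i^2}+m\max_i\tau_i\Big)\le K\eta_0\sum_i\tau_i .$$
So the noise part of $\hat\Sigma$ lies between $(1-K\eta_0)C$ and $(1+K\eta_0)C$.

Let the $p\le m$ columns of $Q$ be an orthonormal basis of the range of $S^H$. A sub-Gaussian tail bound and two nets give, with the same probability,
$$\big\|[\sqrt{\tau_1}z_1,\dots,\sqrt{\tau_N}z_N]\,Q\big\|\le K\sqrt{m\max_i\tau_i}.$$
For every $w$, the cross terms in $w^H\hat\Sigma w$ are therefore at most $K\eta_0(w^HCw)^{1/2}(w^H\Gamma w)^{1/2}$ in absolute value. Thus $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$, and Theorem 2 applies. □

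For small enough $\rho$, an admissible threshold exists as soon as
$$\lambda_p(\Gamma)>K_0^2\,\frac mk\,\eta\operatorname{tr}C .$$
This condition does not involve the strongest sources. For independent and identically distributed textures with a finite mean, $\eta\to0$ almost surely as $N\to\infty$ with $m$ fixed.

Suppose instead that $N$ is a large multiple of $m$, that $k$ is proportional to $m$, and that the largest texture is comparable to the average one. The condition then asks for a constant ratio between $\lambda_p(\Gamma)$ and the total noise power. This signal to noise requirement is not claimed to be optimal.

### B. Examples of Noise Structures

By Theorems 1 and 2, the smallest workable value of $m-p$ is of order $\omega(L)$. By Lemma 1, it is equally of order
$$\min_E\big(\operatorname{codim}E+\sqrt{\dim L_E}\big).$$

TABLE I. BOUNDS ON $\omega(L)$.

| Noise structure | Lower bound | Upper bound |
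|---|---|---|
| Toeplitz | $\lfloor\sqrt m\rfloor$ | $\sqrt{2m}$ |
| Toeplitz plus diagonal | $\lfloor\sqrt m\rfloor$ | $\sqrt{3m}$ |
| Block Toeplitz with $b\times b$ blocks | $b\lfloor\sqrt{m/b}\rfloor$ | $\sqrt{2bm}$ |
| Toeplitz, except for arbitrary rows and columns at $b$ given sensors | $\max(b,\lfloor\sqrt m\rfloor)$ | $b+\sqrt{2m}$ |

The upper bounds follow from Lemma 1, with $E=\mathbb C^m$ in the first three lines and $E$ spanned by the other $m-b$ sensors in the last one.

For the lower bounds, let $j=\lfloor\sqrt m\rfloor$. Rows $0,1,\dots,j-1$ and columns $0,j,\dots,(j-1)j$ of a Toeplitz matrix contain $j^2$ distinct lags, so property 3 gives $\omega\ge j$. The same selection applies to blocks. In the last line, the $b$ given sensors also carry an arbitrary $b\times b$ block.

The last line shows why counting parameters is misleading. For $b\approx\sqrt m$, the model has about $2m^{3/2}$ parameters, which would suggest $m-p$ of order $m^{3/4}$. In fact $m-O(\sqrt m)$ sources can still be counted.

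The absence of any condition on $L$ also matters for plain Toeplitz noise. Suppose that the steering vectors are independent $\mathcal{CN}(0,R)$ vectors with a known $R\succ0$, as in a model for smooth spectral signatures. After multiplying the data by $R^{-1/2}$, Assumption 2 holds and the noise space becomes $R^{-1/2}LR^{-1/2}$. By property 2, $\omega$ is unchanged. The method thus counts $m-O(\sqrt m)$ such sources whatever the condition number of $R$, with (12) read in the transformed coordinates.

## IV. CONCLUSION AND PERSPECTIVES

For complex data and a uniformly distributed signal subspace, the integer $\omega(L)$ determines, up to a universal factor, how many dimensions must remain free of sources for the order to be found over all source and noise covariances. This holds for every linear noise structure containing a positive definite matrix. One semidefinite program reaches this limit, with a weight computed once from the structure.

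Several questions remain open: the best constant for a given $L$, the optimal sample size, the case of real data, and the case of steering vectors with an unknown covariance. Some assumption on the steering vectors is unavoidable, since uncorrelated plane waves on a uniform linear array have a Toeplitz covariance themselves.
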